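# Learning via Combined Queries to a Teacher and an Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Stephan showed that logical queries about a function, together with membership queries to an oracle, suffice to learn all recursive functions only if the oracle is high. In his model no query may mention both the function and the oracle. This paper shows that the restriction is essential, even for *closed* oracles, which compute their own first-order theory in the query language.

With combined queries in L[Succ], a Turing degree contains a closed omniscient oracle iff it is PA or computes a strongly hyperimmune set. With combined queries in L[<], it contains one iff it is hyperimmune or diagonally nonrecursive. For L[+], every hyperimmune degree contains one; the hyperimmune-free case is left open. In particular, a closed oracle of trivial EX-degree can be omniscient for L[<], and likewise for L[+].

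## 1 Introduction

A player of Battleships may own a book of search patterns. She can read the book, and she can ask her opponent about his fleet. She has a third kind of move if she may hand over a page and ask whether some ship lies on a marked square. On a finite board this only saves time. On an infinite board it may reveal something which neither the book nor the opponent reveals alone. This paper measures the power of such moves for learning recursive functions.

Gasarch and Smith [6] introduced learners which ask first-order questions about the function f to be learned. Questions using successor, order or addition do not suffice to learn the class REC of all recursive functions [5, 6]. Gasarch and Hird [4] showed that this remains true when a predicate for the powers of a fixed number is added. Fortnow et al. [3] asked what happens when the learner also has an oracle A.

Stephan [20] answered that REC then becomes learnable iff A is high, exactly as for a learner without a teacher. More generally, the teacher never makes up for a difference between the EX-degrees of two oracles. His model explicitly excludes *combined* queries such as

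$$(\exists x)\,[f(x)=0\wedge x\in A].$$

The question here is whether his theorems survive without this exclusion.

There is a cheap way to make them fail: the theory of a recursive set A can already code the halting problem. This says nothing about combining f with A. So the oracle will be charged for its whole first-order theory. Stephan's learner can then answer every question about f alone and every question about A alone, and only the combined questions are new.

For L[Succ] and for L[<] this paper determines exactly the degrees in which his theorems survive. In every other degree, a suitable oracle makes all of REC learnable. The two languages give different answers, although they have the same omniscient oracles in the original model. For L[+] the theorems fail in every non-high hyperimmune degree.

The lower bounds add a predicate to a structure without making its theory harder. Results of this kind for monadic theories are due to Bès and Rabinovich [2]. The additional difficulty here is that the new predicate must be recursive while the given structure is not.

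## 2 Preliminaries

Recursion theoretic notation follows Odifreddi [15]. K is the halting problem and TOT is the set of indices of total functions. Sets are identified with infinite binary words. A finite word is *recurrent* in an infinite word if it occurs there infinitely often.

A degree is *hyperimmune* if it computes a function which no recursive function dominates, and *hyperimmune-free* otherwise. It is *DNR* if it computes a function g with g(e) ≠ φ_e(e) whenever φ_e(e) is defined. It is *PA* if such a g can be {0,1}-valued. An infinite set G is *strongly hyperimmune* if no recursive function maps G onto ω. A degree computing such a set is hyperimmune.

**Fact 2.1**

(a) [7, 15] *T is high iff T computes a function dominating all recursive functions, iff TOT is Σ₂ in T. Every high set computes a strongly hyperimmune set.*

(b) [9, 15] *T has PA degree iff it computes a DNR function with finite range. Such a T computes, uniformly in e, a {0,1}-valued function which agrees with φ_e wherever φ_e takes the value 0 or 1. Given a finite set and an r.e. index of a proper subset, it finds an element of the difference.*

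(c) [9, 12] *T computes a function which differs from each recursive function almost everywhere iff T is high or has DNR degree. If T has DNR degree, then from an r.e. index of a finite set and a bound on its size, T finds a number outside the set.*

(d) [13] *Every hyperimmune degree contains a weakly 1-generic set, that is, a set meeting every dense r.e. set of strings.*

EX[B] consists of the classes S ⊆ REC for which some machine with oracle B, reading the values of any f ∈ S, converges to an index of f.

The symbol ⋆ stands for Succ, < or +. The language L[⋆] is first-order logic over ω with equality, numerals, ⋆ and a symbol for f. A QEX[⋆; A]-learner may ask whether sentences of L[⋆] are true and whether given numbers belong to A.

**Fact 2.2** [1, 20] *REC ∈ EX[A] iff REC ∈ QEX[⋆; A] iff A is high. If EX[B] ⊆ QEX[⋆; A], then EX[B] ⊆ EX[A].*

Now add a unary predicate for A to L[⋆]. Let Th_⋆(A, f) be the set of true sentences of this language, and Th_⋆(A) the set of those which do not mention f.

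A class S is in **CEX[⋆; A]** if some machine, given the oracle Th_⋆(A, f) for any f ∈ S, converges to an index of f. The set A is *⋆-omniscient* if REC ∈ CEX[⋆; A]. It is *⋆-closed* if Th_⋆(A) ≤_T A. The results are the following.

**successor:** A degree contains a Succ-closed, Succ-omniscient set iff it is PA or computes a strongly hyperimmune set. The learner needs only existential queries.

**order:** A degree contains a <-closed, <-omniscient set iff it is hyperimmune or DNR.

**addition:** Every hyperimmune degree contains a +-closed, +-omniscient set.

**inclusions:** Let ⋆ be Succ or <. If the degree of T = Th_⋆(A) fails the corresponding condition above, then EX[B] ⊆ CEX[⋆; A] iff EX[B] ⊆ EX[T].

The proofs need some facts about words. The *q-type* of a word is its first-order theory in the language with < and the letter predicates, up to quantifier depth q. Equality of q-types is written ≡_q.

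**Fact 2.3** (see [16, 17]) *The q-types of finite words form a finite monoid which can be computed from q. It is aperiodic: uᵃ ≡_q uᵇ for all a, b ≥ 2^q. The q-type of a finite or infinite concatenation depends only on the q-types of its factors. The theory of uv^ω is decidable uniformly in u and v.*

*In a finite aperiodic semigroup, Green's relations satisfy the following. If st and s are 𝒥-equivalent, they are ℛ-equivalent. If ts and s are 𝒥-equivalent, they are ℒ-equivalent. An element is determined by its ℛ-class and its ℒ-class. Elements of the minimal ideal satisfy xx = x and xyz = xz.*

The next fact is a consequence of Hanf's locality theorem.

**Fact 2.4** (see [21]) *The Succ-theory of an infinite word is axiomatized by the theory of (ω, 0, Succ), the letters at the individual positions, and, for each nonrecurrent finite word, one true sentence saying that it does not occur beyond a specified position.*

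**Lemma 2.5** *Let S be a semigroup of q-types and let α = u w₀w₁…, where the w_i are nonempty and have types in S. Suppose that each element of S is the type of a product w_i…w_j with i arbitrarily large. Then the q-type of α can be computed from q, S, u and the sequence of the w_i.*

**Proof:** Group the w_i effectively into consecutive words v₀, v₁, … whose types lie in the minimal ideal of S. Put z = v₀. Then v_i ≡_q v_i z z v_i and z v_i v_{i+1} z ≡_q z. Hence

$$\alpha\equiv_q u\,(v_0z)(zv_0v_1z)(zv_1v_2z)\cdots\equiv_q uz^\omega .\qquad ∎$$

## 3 The Lower Bounds

Both lower bounds follow the plan of Stephan's Theorem 3.1 [20]: functions are coded in a form about which the teacher has nothing new to say.

Let R be a recursive set and b₀ < b₁ < … a recursive sequence. For a {0,1}-valued function g, let Γ(g) take the value g(i) at b_i and agree with R elsewhere. Call Γ *silent* for A and ⋆ if Th_⋆(A, Γ(g)) is computable from Th_⋆(A) ⊕ g, uniformly in g. Since Γ(g) is {0,1}-valued, the pair (A, Γ(g)) can be treated as one word over {0,1}².

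**Lemma 3.1** *Let T = Th_⋆(A). If there is a silent Γ, then EX[B] ⊆ CEX[⋆; A] iff EX[B] ⊆ EX[T]. In particular, A is then ⋆-omniscient only if T is high.*

**Proof:** Clearly EX[T] ⊆ CEX[⋆; A]. Suppose EX[B] ⊆ CEX[⋆; A] and let S ∈ EX[B]. By passing to the characteristic functions of graphs, assume that S consists of {0,1}-valued functions.

Values and indices of g and Γ(g) can be translated into each other. So Γ(S) is in EX[B], and therefore in CEX[⋆; A]. A machine with oracle T which reads g can simulate this learner on Γ(g). Thus S ∈ EX[T]. For the last statement take B = K. ∎

**Theorem 3.2** *If T = Th_Succ(A) does not have PA degree and computes no strongly hyperimmune set, then there is a silent Γ for A and Succ.*

**Proof:** It suffices to achieve the following for every g.

(∗) If v is recurrent in A and u is a binary word of the same length, then there are infinitely many positions at which v occurs in A and u occurs in Γ(g).

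Indeed, Fact 2.4 then shows that T and the values of Γ(g) axiomatize Th_Succ(A, Γ(g)). A search through proofs decides this theory.

*Good intervals.* T computes a nondecreasing function h with the following property: every word of length at most x which occurs in A beyond x has an occurrence entirely inside (x, h(x)). By Fact 2.1(a), T is not high. So h∘h fails to dominate some increasing recursive function r with r(x) > x.

Put b₀ = 0 and b_{i+1} = r(b_i). Call i *good* if h(b_i) ≤ b_{i+1}. If neither i nor i+1 is good, then h(h(x)) > b_{i+2} ≥ r(x) for all x ∈ [b_i, b_{i+1}). So the T-recursive set of good indices is infinite.

This set is not strongly hyperimmune. Hence there is a recursive function p which takes each triple (u, x, y) as its value at infinitely many good indices. Here u is a nonempty binary word and x, y ∈ ω.

*Instructions.* An instruction (u, c), with c < |u|, fills the interval (b_i, b_{i+1}) periodically, so that u starts at the positions congruent to c modulo |u|. Let χ_v(i) be the residue modulo |v| of the position of the first occurrence of v in A inside that interval, or 0 if there is none.

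Say that a partial recursive assignment ι of instructions to indices *fails* if there are nonempty words u, v of equal length and a number t such that

- v is recurrent in A, and
- there is no good i ≥ t with ι(i)↓ = (u, χ_v(i)).

Failure is a Σ₂ property, relative to T, of an index of ι. A total assignment which does not fail defines a recursive set R satisfying (∗).

*Finding an assignment.* This step adapts an argument of Jockusch [8]. Define ι_n(i) as follows. If p(i) = (u, x, y), run φ_n(x) and φ_y(y) in parallel. If φ_y(y) halts first, output (u, φ_y(y) mod |u|). If φ_n(x) halts first, output (u, 0). So ι_n is total whenever n ∈ TOT.

Suppose that φ_n(x) is undefined and that ι_n fails via u, v, t. Given y, the oracle T finds a good i ≥ t with p(i) = (u, x, y). Then χ_v(i) < |v|, and χ_v(i) ≠ φ_y(y) if the latter is defined. This contradicts Fact 2.1(b).

Hence ι_n can fail only if n ∈ TOT. If it failed for every n ∈ TOT, then TOT would be Σ₂ in T, and T would be high. So some total ι_n does not fail. ∎

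**Theorem 3.3** *If the degree of T = Th_<(A) is neither hyperimmune nor DNR, then there is a silent Γ for A and <.*

**Proof:** The idea is to make Γ(g) so sparse that only a finite "colour" of each of its elements matters, and then to make all possible sequences of colours appear.

*Colours.* Fix q. Call a q-type *recurrent* if factors of A starting arbitrarily late have this type. T computes the recurrent types and a number n_q such that all factors starting at or after n_q have recurrent types.

Such a factor is *full* if it has subfactors of all recurrent types. The types of any two full factors are 𝒥-equivalent, since each factor contains a word of the type of the other.

If x ≥ n_q and A[n_q, x) is full, let the *q-colour* of x consist of

- the ℒ-class of the type of A[n_q, x),
- the letter A(x), and
- the ℛ-class of the type of the shortest full factor starting at x+1.

Let x < y have colours c and c′, and let A[x+1, y) be full. By Fact 2.3, c determines the ℛ-class of its type and c′ determines the ℒ-class. So together they determine the type. Consequently they also determine the q-type t(c, c′) of the word A[x, y) with second track 10…0.

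The colour classes are definable, by formulas which T can find. So T computes the colours which occur infinitely often, a bound beyond which only these *recurrent* colours occur, and the table t on them.

*The coding.* Since T is hyperimmune-free, there is an increasing recursive function d with d(x) > x such that A[x+1, d(x)) is full for every q with q, n_q ≤ x. Call a set *spaced* if y ≥ d(x) for any two of its elements x < y.

From x, the oracle T computes a nonempty finite spaced set H(x) above x with the following property. For each q ≤ x, every sequence of at most x recurrent q-colours is the colour sequence of some consecutive elements of H(x).

Choose a recursive d′ with max H(x) < d′(x). Put b₀ = 0 and b_{i+1} = d(d′(d(b_i))). By Fact 2.1(c), some recursive function agrees infinitely often with i ↦ H(d(b_i)). Let F_i be its i-th value if that value is a spaced subset of the interval (d(b_i), d′(d(b_i))), and let F_i be empty otherwise. Put R = ⋃F_i.

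For every g the set Γ(g) is spaced. Moreover, for every q, each finite sequence of recurrent q-colours appears infinitely often on consecutive elements of Γ(g).

*Silence.* Given q, fix a recurrent colour c₀. Let S be the semigroup of all products

$$t(c_0,c_1)\,t(c_1,c_2)\cdots t(c_m,c_0)$$

with m ≥ 0 and recurrent colours c_i. A finite search computes S from t. Beyond a bound computed by T, cut the word (A, Γ(g)) before each element of Γ(g) of colour c₀. The pieces satisfy the hypothesis of Lemma 2.5. So T ⊕ g computes the q-type of the word. ∎

## 4 The Hyperimmune Degrees

This section develops the tools for all upper bounds and applies them first to the hyperimmune degrees.

### The learner

For n = ⟨e, x⟩ let k(n) be the sum of the value and the running time of φ_e(x). So k is partial, but "k(n) is defined and at most t" is decidable.

Say that A *exposes* f if there is a recursive sequence of formulas θ_n(x, y) of the combined language such that, whenever k(n) is defined,

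1. θ_n has a solution, and
2. every solution satisfies max(x, y) ≥ k(n).

The sequence may depend on f in any way. A variable y which is not needed will be omitted.

Call f *quasi-linear* if there is an M ≥ 1 such that f(x+2M) + f(x) = 2f(x+M) for almost all x.

**Lemma 4.1** *If A exposes every recursive function which is not quasi-linear, then A is ⋆-omniscient. If the formulas are quantifier-free, existential queries suffice.*

**Proof:** Let wit_f(z) be the least number b such that every true sentence (∃x, y)θ with code at most z has witnesses at most b. For the second statement, only quantifier-free θ are considered. The learner can compute wit_f by queries.

If f is exposed, then wit_f dominates every nondecreasing recursive function r. To see this, choose an increasing recursive function c such that c(n) bounds the codes of the sentences for θ_{⟨e,i⟩} with e, i ≤ n. Choose e with φ_e(n) = r(c(n+1)). For n ≥ e and c(n) ≤ z < c(n+1),

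$$\mathrm{wit}_f(z)\ge k(\langle e,n\rangle)\ge r(c(n+1))\ge r(z).$$

The quasi-linear functions are contained in a uniformly recursive family. So there is a recursive function t such that each of them has a program which almost everywhere runs within time t.

Now use time bounds as in [1]. At stage s the learner takes the least pair ⟨e, a⟩ such that, for all x ≤ s, the computation φ_e(x) returns f(x) within a + t(x) + wit_f(x) steps. It outputs e. For each recursive f some pair passes all these tests, and the learner converges to the program of the least such pair. ∎

### Catalogues

The oracles are assembled from words of one of two kinds. Let j ∈ ω and t ≥ 2.

- A *spot* with label j is a word 0ᵃ1^{j+1}0ᵇ. It belongs to U(j, t) if a, b ≥ t.
- A *chain* with label j and m links is a word
 $$0^{g_0}1^{j+3}\,0^{g_1}1\,0^{g_2}1\cdots 0^{g_{m-1}}1\,0^{g_m}11\,0^{g_{m+1}}.$$
 It belongs to U(j, t) if m and all g_i are at least t. Its *nodes* x₀ < … < x_m are the first positions of its runs of ones.

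Each construction uses only one kind, and U refers to that kind.

For a label j = ⟨τ, n⟩ put κ(j) = j + k(n) + 2. A word is *free* if it lies in U(j, κ(j)) for some j such that κ(j) is defined. The set of free words is recursive.

Fix two distinct labels j₀ and j₁ for which κ is undefined, and let D be a set. The *s-th catalogue* is the following finite list of items:

- the label 0;
- in a fixed effective order, all sequences of at most s items, each item being a label j ≤ s or a free word of length at most s;
- the label j_{D(s)}.

A catalogue is *written* by concatenating its items, with each label j replaced by some word from U(j, s+2). These replacements are called *default words*.

**Lemma 4.2** *Let A = u₀c₀u₁c₁…, where c_s is a written s-th catalogue and u_s is a concatenation of free words and zeros. If D computes this decomposition, down to the individual words, then A ≡_T Th_<(A) ≡_T D.*

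**Proof:** Fix q. By Fact 2.3, all words in the sets U(j, t) with t > 2^q have one q-type d(j), and d(j) is the same for all j ≥ 2^q.

A free word with label j therefore has type d(j) unless κ(j) ≤ 2^q. There are only finitely many such exceptional j, and they can be found effectively. For each of them U(j, κ(j)) is a regular set, whose q-types can be computed. So one can compute the semigroup S generated by the types d(j) and the types of the free words.

Now start at the catalogue with number 2^q, and attach all additional zeros to the preceding word. From there on, all words have types in S. Every finite sequence of generators of S is realized in all sufficiently late catalogues. Lemma 2.5 gives Th_<(A) ≤_T D.

The labels j₀ and j₁ can be recognized from the lengths of the runs in A. They appear only as catalogue items, and they follow a known order except for the last item of each catalogue. Thus D ≤_T A. ∎

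### Two lemmas on definability

The first lemma is a variant of Semenov's results on sparse predicates [18]. A proof is included for the form needed here.

**Lemma 4.3** *Let a₀ = 1, let i! divide a_i, and let a_{i+1} > (i+1)a_i. For an infinite binary word w put P = {a_i : i ∈ ω} and W = {a_i : w(i) = 1}. Then the theory of (ℤ, +, <, P, W) is recursive in P ⊕ Th_<(w).*

**Proof:** The following true axioms are r.e. in this oracle, so it suffices to show that they are complete.

- Presburger arithmetic and all true quantifier-free sentences.
- P consists of positive elements. Each positive x has a largest element λ(x) ≤ x in P, and each element of P has a successor in P.
- For each i, every p ∈ P with p ≥ a_i is divisible by i!, and its successor in P exceeds (i+1)p.
- W ⊆ P, and (P, <, W) satisfies the theory of w.

Take two ℵ₁-saturated models. Call a subgroup H of one of them *admissible* if it is countable, pure, contains 1, is closed under λ, and meets P in an elementary substructure of (P, <, W). The standard part ℤ is admissible in both models, since every position of w is definable. It remains to show that the isomorphisms between admissible subgroups, as structures with <, P and W, have the back-and-forth property. Let such an isomorphism with domain H be given.

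*Adding elements of P.* Let Q be a countable elementary substructure of (P, <, W) containing P ∩ H. By saturation, the map on P ∩ H extends to an elementary embedding of Q into the P-part of the other model.

The new elements of Q are nonstandard. They are therefore divisible by all positive integers and lie in distinct archimedean classes. None of these classes contains a positive h ∈ H. Otherwise the new element would be λ(h) or its successor, and both are in H. Hence

$$H^*=H\oplus\bigoplus_{p\in Q\setminus H}\mathbb{Q}p$$

is a pure subgroup, and the sign of an element is the sign of its summand of largest class. A new p exceeds a positive h ∈ H iff it exceeds λ(h). The same holds in the other model, so the linear extension of the map preserves the order.

If x ∈ H* is positive and nonstandard with leading summand y, then λ(y) ∈ Q, and λ(x) is λ(y) or one of its neighbours in P. So H* is closed under λ and meets P exactly in Q. Thus H* and its image are admissible, and the map preserves P and W.

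*Adding an arbitrary x.* Repeat the previous step countably often, until λ(y) ∈ H for all positive y in the pure subgroup generated by H and x. Pure subgroups containing 1 are elementary for Presburger arithmetic. So x can be sent to an element of the corresponding Presburger type, and the map extends to the generated pure subgroups.

Each new positive element lies strictly between two consecutive elements of P which belong to H. Its image lies between their images, which are consecutive as well. So the extended map is again an isomorphism of admissible subgroups. ∎

Part (b) of the next lemma is a case of a theorem of Michaux and Villemaire [14], with the additional conclusion that the defined set is recursive.

**Lemma 4.4** *Let f be recursive and not quasi-linear.*

(a) *Some infinite and coinfinite recursive set is definable from f in L[<].*

(b) *Some recursive set which is not eventually periodic is definable from f in L[+].*

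**Proof:** (a) The set {x : f(x) < f(x+1)} is infinite, since f is not eventually constant. If it is cofinite, then the range of f is infinite and recursive. The range is then coinfinite, since otherwise f(x+1) = f(x)+1 for almost all x.

(b) Suppose that all definable recursive sets are eventually periodic. A *record* of a function g is an x with g(y) < g(x) for all y < x. If g is definable, recursive and unbounded, then its records and their values form infinite definable recursive sets, so both sets have bounded gaps. Hence g(x) = O(x), and g(x) ≥ εx at all large records, for some ε > 0. In particular f(x) = O(x).

Consider the definable recursive function

$$\rho(x)=\min_{y>x}\ \max\{\,y-x,\ |f(y)-f(x)|\,\}.$$

Suppose that ρ is unbounded. Its records in [N, 2N] give points (x, f(x)) in a square of side O(N), at mutual distance at least εN. The number of these points tends to infinity with N, which is impossible. So ρ has a bound B.

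Let x⁺ be the least y attaining the minimum. The pair (x⁺ − x, f(x⁺) − f(x)) takes finitely many values, each on a definable recursive set. So there is an m such that, for large x, the pair depends only on x modulo m.

Iterating x ↦ x⁺ leads within m steps to a number x′ whose residue lies on a cycle. One turn of this cycle adds a multiple of m, at most mB, to the argument and a constant to the value. So for M = (mB)! the difference f(x′+M) − f(x′) depends only on the residue of x′. The iterations from x and from x+M make the same steps, and therefore

$$f(x+M)-f(x)=f(x'+M)-f(x').$$

For large x the left side thus depends only on x modulo m. Since m divides M, the function f is quasi-linear. ∎

### Hiding a parity

Say that x₀, …, x_m *alternates* in R if R(x_i) ≠ R(x_{i+1}) for all i < m and R(x₀) = R(x_m). Then m is even. The point of the next proof is that the theory of the oracle does not see the parity of a long chain, while a set which alternates along the chain certifies it.

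**Theorem 4.5** *Let ⋆ be < or +. Every hyperimmune degree contains a ⋆-closed, ⋆-omniscient set.*

**Proof:** Use chains. Let w be the recursive word obtained by writing all catalogues for D = ∅ one after the other, with default chains which have an odd number of links. By Lemma 4.2, Th_<(w) is decidable.

Choose a weakly 1-generic set Z = 0^{z₀}10^{z₁}1… in the given degree. The sequence z₀, z₁, … meets every dense r.e. set of finite sequences of numbers. Let μ_i = 1 in the case of <, and μ_i = i! in the case of +. Define

$$a_0=1,\qquad a_{i+1}=\mu_{i+1}(a_i+i+3+z_i),\qquad A=\{a_i:i\in\omega\}\cup\{a_i+1:w(i)=1\}.$$

The a_i are the first positions of the runs of ones in A. So A ≡_T Z, and a copy of w on the positions a_i is definable from A and <.

*A is closed.* For + this follows from Lemma 4.3. For <, fix q. From the position a_i with i = 2^q onwards, A has the same q-type as the image of the corresponding tail of w under the substitution b ↦ 1b0^{2^q}. The theory of that image reduces effectively to the theory of w.

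*A is omniscient.* Let f be recursive and not quasi-linear, and take R from the appropriate part of Lemma 4.4. Let θ_n(x) say:

> There is a chain in w with label ⟨0, n⟩ and nodes i₀, …, i_m such that x = a_{i₀} and, for some z, the sequence z + a_{i₀}, …, z + a_{i_m} alternates in R.

In the case of <, only z = 0 is allowed. This statement is first-order: it compares the two end nodes and all pairs of consecutive nodes between them.

A chain giving a solution has an even number of links. So it is not a default word, and hence it is free. It begins with at least k(n) zeros, and therefore x ≥ i₀ ≥ k(n).

Now let k(n) be defined. The finite sequences z₀, …, z_l which already produce a solution form an r.e. set. It remains to show that this set is dense.

Given a finite sequence, choose in w a free chain with label ⟨0, n⟩ and an even number of links, so late that a_{i₀} is not yet determined. Each undetermined a_i can be made any sufficiently large multiple of μ_i.

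- For <, the set R is infinite and coinfinite, so the nodes can be made to alternate.
- For +, put M = i_m!. Since R is not eventually periodic, there is a z such that both R and its complement contain infinitely many numbers z + Mt. Again the nodes can be made to alternate.

So A exposes f, and Lemma 4.1 applies. ∎

## 5 The Omniscient Degrees for Order and Successor

In the remaining constructions the default words avoid a pattern in f, and the free words must meet it. The next lemma provides the places where the free words are written. Its hyperimmune case is a variant of Kurtz's construction [13]. Its DNR case extends the theorem of Jockusch and Lewis [10] that DNR functions compute bi-immune sets.

**Lemma 5.1** *Let D have hyperimmune or DNR degree and let p ≤_T D be a function. Then D computes a partition of ω into consecutive finite intervals J₀, N₀, J₁, N₁, … and numbers v₀, v₁, … with the following properties. The J_s may be empty.*

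(a) *Each N_s = [x, y) is nonempty and satisfies y ≥ p(x).*

(b) *Let v ∈ ω, and let F₀, F₁, … be nonempty finite sets of bounded size with min F_i ≥ i, given recursively by canonical indices. Then some F_i is contained in ⋃{J_s : v_s = v}.*

*If D has hyperimmune degree, the bound on the size is not needed.*

**Proof:** Assume that p is nondecreasing and p(x) > x.

*Case 1: D has hyperimmune degree.* Let h ≤_T D be nondecreasing and not dominated by any recursive function. Step s starts at the first unassigned position x_s. A requirement r = ⟨e, v⟩ *offers* y if φ_e(x_s) is the index of a nonempty finite set F with min F ≥ x_s and y = max F + 1.

Begin the step with r* = s and y = x_s. As long as some unused requirement r < r* makes its offer within h(p(y)) computation steps, replace r* by r and y by the offer of r. When this loop ends, put J_s = [x_s, y) and N_s = [y, p(y)). If a requirement was chosen, let v_s be the second component of the last one chosen, and declare this requirement used. Otherwise let v_s = 0.

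Suppose that φ_e lists the F_i and that r = ⟨e, v⟩ is never used. For almost all s the final r* exceeds r. So φ_e(x_s) needs more than h(x_{s+1}) steps. The maximal running time of φ_e on the inputs up to x is then a recursive function dominating h. This contradiction proves (b).

*Case 2: D is hyperimmune-free and has DNR degree.* The first aim is a function c ≤_T D such that, for all data as in (b), c has the constant value v on some F_i.

A requirement r = ⟨e, v, m⟩ runs through the strings in ω^{r+1} in a fixed recursive order without repetitions. Let σ_{r,x} be the string it holds at time x. It *acts* at time x if, within x steps, some φ_e(i) with i ≤ x gives a nonempty set F ⊆ [r, x] of size at most m such that σ_{r,z} = σ_{r,x} for all z ∈ F.

When r acts, it chooses one such F. It *kills* each string σ_{r′,z} with z ∈ F and r < r′ ≤ z which extends σ_{r,x}. Then it moves on to its next string. This process is recursive.

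Consider the immediate extensions of a string η. They can be killed only by requirements r < |η|, and only when r acts while holding the prefix of η of length r+1. Each such r = ⟨e, v, m⟩ does this at most once and then kills at most m of them. So the killed immediate extensions of η form an r.e. set with a known bound on its size. By Fact 2.1(c), D computes a path π ∈ ω^ω with no killed prefix.

Let c(z) be the component v of the largest r ≤ z such that σ_{r,z} is a prefix of π, and let c(z) = 0 if there is no such r.

Suppose that φ_e lists the F_i and m bounds their size. Then r = ⟨e, v, m⟩ cannot hold one string forever. So at some time it acts, with a set F, while holding a prefix of π. For z ∈ F, no σ_{r′,z} with r < r′ ≤ z is a prefix of π, because it would have been killed. Thus c has the value v on F.

Now take a recursive upper bound of p and use it to divide ω recursively into intervals I₀, I₁, …, each long enough for (a). The N_s are the intervals I_l with c(l) ≠ c(l+1). There are infinitely many of them, since c takes every value. The J_s are the stretches between them, and v_s is the common value of c on the indices of the intervals in J_s, or 0 if J_s is empty.

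For (b), apply the property of c to a suitable recursive subsequence of the sets ⋃{{l, l+1} : I_l meets F_i}. Their sizes are again bounded. ∎

The lemma is used as follows. Suppose that two total D-recursive rules are given.

- A *default rule* takes a string σ, a label j and a number t ≥ 2, and chooses a word in U(j, t) to be written after σ.
- A *filling rule* takes an interval J and a number v, called the job, and gives a concatenation of free words and zeros of length |J|.

Let p(x) bound the end of the s-th catalogue, for all s ≤ x, when it is written by the default rule after any string of length x. Apply Lemma 5.1 to p. Fill each J_s according to the job v_s. On N_s write the s-th catalogue, followed by zeros.

By Lemma 4.2 the resulting set A has the degree of D and is both <-closed and Succ-closed. Note that an interval contained in ⋃J_s lies within a single J_s.

**Theorem 5.2** *Every DNR degree contains a <-closed, <-omniscient set.*

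**Proof:** By Theorem 4.5 one may assume that the given set D is hyperimmune-free. Let g ≤_T D differ almost everywhere from each recursive function, and let b be a recursive upper bound of g. Use chains.

*Default rule.* Given σ, j and t, put ν = ⟨|σ|, j, t⟩ and y_i = |σ| + t + i(t+j+3). Choose a chain in U(j, t) with an odd number of links whose first three nodes, when it is written after σ, are

$$x_0=y_{g(\nu)},\qquad x_1=y_{g(\nu)+1},\qquad x_2=y_{b(\nu)+2}.$$

Say that a set R *drops* on a chain if R meets [x₀, x₁) but not [x₁, x₂). If R drops on the default chain above, then g(ν) is the largest i ≤ b(ν)+1 such that R meets [y_i, y_{i+1}). For recursive R this largest i, taken as 0 if there is none, is a recursive function of ν. So a recursive set drops on only finitely many default chains of A.

*Filling rule.* A job codes a free word u and a residue r modulo |u|. Write u at every position congruent to r at which it fits into J, and write zeros elsewhere. For a job not of this form write only zeros. This gives:

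(∗∗) For every free word u and every infinite recursive set X, the word u is written at some position in X.

Indeed, X has infinitely many elements x in one residue class modulo |u|, and Lemma 5.1(b) applies to the intervals [x, x+|u|).

Now let f be recursive and not quasi-linear, and take R from Lemma 4.4(a). There are two cases.

*R or its complement contains arbitrarily long intervals.* By symmetry assume that the complement does. Choose a beyond all default chains on which R drops. Let θ_n(x) say that x > a and x is the first node of a chain with label ⟨0, n⟩ on which R drops. Any such chain is free, so x ≥ k(n).

If k(n) is defined, take any free chain u with this label. Infinitely many elements of R are followed by |u| nonelements. By (∗∗), some copy of u has its first node on such an element beyond a. This is a solution.

*Both R and its complement have bounded gaps.* Let θ_n(x) say that x is the first node of a chain with label j = ⟨0, n⟩ whose nodes alternate in R. By parity such a chain is free, so x ≥ k(n).

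Let k(n) be defined. For each starting position there is a free chain with label j and 2κ(j) links whose nodes would alternate in R if it were written there. Its length can be bounded independently of the position. So one word u works for infinitely many positions, and these form a recursive set. Now (∗∗) gives a solution.

In both cases A exposes f, and Lemma 4.1 applies. ∎

The construction for L[Succ] needs one more lemma.

**Lemma 5.3** *Let G be strongly hyperimmune, and let R be recursive and not eventually periodic. Then G is disjoint from some infinite set X which is definable from R and Succ without quantifiers.*

**Proof:** Suppose first that some word u is recurrent in R and has unbounded gaps between its occurrences. Let p(x) be the least l such that u occurs at x+l. Every fibre of p is infinite and definable without quantifiers, and G misses one of them.

Otherwise a word is recurrent iff it occurs with bounded gaps. The first property is Π₂ and the second is Σ₂, so K decides recurrence.

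Every recurrent word v has two incomparable recurrent extensions. To see this, let g bound the distances between consecutive occurrences of v. If v had only one recurrent extension of length |v|+g, then each late occurrence of v would be followed by the same letters, up to another occurrence at a fixed distance. So R would be eventually periodic.

Splitting repeatedly, K computes pairwise incomparable recurrent words u₀, u₁, …. Let u_{l,x} be a recursive approximation converging to u_l. Let p(x) be the least l ≤ x such that u_{l,x} occurs in R at x, or 0 if there is none. For each l, the function p has the value l at almost all occurrences of u_l. Some value l is not taken on G. Let X be the set of sufficiently large positions at which this u_l occurs. ∎

**Theorem 5.4** *If D has PA degree or computes a strongly hyperimmune set, then its degree contains a Succ-closed set A such that REC can be learned by existential combined queries in L[Succ].*

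**Proof:** Use spots. Call x a *j-mark* if a maximal run of exactly j+1 ones starts at x+1. This is a quantifier-free property. For j = ⟨τ, n⟩ call τ the *sort* of the mark.

Let f be recursive and not quasi-linear. One of the following holds.

(I) A set R of the form {x : f(x) = c} or {x : f(x) = x+c}, with c ∈ ℤ, is infinite. It is then also coinfinite.

(II) Both f(x) and |f(x) − x| tend to infinity.

In case (I), for an infinite recursive set X definable from f without quantifiers and for a sort τ, let θ_n(x) be

> x ∈ X and x is a ⟨τ, n⟩-mark.

In case (II), for two different sorts τ and τ′, let θ_n(x, y) be

> y = f(x), x is a ⟨τ, n⟩-mark, y is a ⟨τ′, n⟩-mark, and f(x+1) is not a ⟨τ′, n⟩-mark.

The two rules will ensure the following.

1. For each f, the parameters X, τ, τ′ can be chosen so that no θ_n has a solution consisting only of marks of default words.
2. For each choice of the parameters, θ_n has a solution whenever k(n) is defined.

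The mark of a free word with label ⟨τ, n⟩ is at least k(n). So (1) and (2) imply that A exposes f by quantifier-free formulas, and Lemma 4.1 finishes the proof.

A default rule is specified by choosing a position x ≥ |σ|+t for the new mark.

*(1) when D computes a strongly hyperimmune set G.* Default marks of sort 0 are placed in G. The other sorts correspond effectively to the infinite arithmetic progressions, and their default marks are placed in these progressions.

In case (I), if R is eventually periodic, let X = R and let τ correspond to a progression disjoint from R. If R is not eventually periodic, let τ = 0 and take X from Lemma 5.3.

In case (II), the exponent of 2 in f(x)+1 omits some value l as x ranges over G. Let τ = 0, and let τ′ correspond to the progression {y : y+1 ≡ 2^l mod 2^{l+1}}.

*(1) when D has PA degree.* Given σ and a label ⟨τ, n⟩, call a position x *bad* in the following situations.

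- τ = 3e, φ_e(x)↓ = 1 and φ_e(x+1)↓ = 0.
- τ = 3e+1, φ_e(x) converges to a ⟨3e+2, n⟩-mark of σ, and φ_e(x+1) converges to a number which is not such a mark.
- τ = 3e+2 and x = φ_e(z) for some z < |σ|.

Badness is r.e., and among any |σ|+2 consecutive positions one is not bad. By Fact 2.1(b), D finds such a position and puts the mark there.

In case (I) let φ_e be the characteristic function of R, and take τ = 3e and X = {x ∈ R : x+1 ∉ R}.

In case (II) let φ_e = f, and take τ = 3e+1 and τ′ = 3e+2. Suppose that x and y = f(x) are default marks with the labels required by θ_n. Since y was not bad, it was written before x. Since x was not bad, f(x+1) is then a ⟨τ′, n⟩-mark too. So (x, y) is not a solution.

*The filling rule.* For the job e and the interval J, first form a guess at φ_e on J. If D has PA degree, use the total extension from Fact 2.1(b). Otherwise D has hyperimmune degree; then guess 1 at x iff φ_e(x) returns 1 within max J steps.

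Keep a run of j+1 ones of the guess iff κ(j) is defined and the run has at least 2κ(j) zeros directly on each side of it within J. Replace all other ones by zeros. This is effective, and the result is a concatenation of free words and zeros.

*(2).* Let k(n) be defined and consider case (II). Put j = ⟨τ, n⟩, j′ = ⟨τ′, n⟩ and L = 3κ(j) + 3κ(j′). Choose recursively x₀, x₁, … such that

- f(x_i) ≠ f(x_i+1) and |f(x_i) − x_i| > 2L, and
- each of x_i, f(x_i), f(x_i+1) exceeds 0, and all numbers used for smaller i, by more than 2L.

Let β be the recursive word which has j-marks at the x_i, has j′-marks at the f(x_i), and has no other runs of ones. Let e be an index of β. Let F_i consist of the positions within distance L of x_i, f(x_i) or f(x_i+1).

There is an i such that F_i is covered by intervals with job e and the guesses agree with β on F_i. In the PA case this follows directly from Lemma 5.1(b). In the other case, apply the lemma to the intervals from min F_i to a number bounding both max F_i and the running times of φ_e on F_i.

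For this i, the runs after x_i and after f(x_i) are kept. The position f(x_i+1) is not a j′-mark of β, and hence not one of A. So (x_i, f(x_i)) is a solution.

Case (I) is the same argument with L = 3κ(j) and with j-marks only, placed on a recursive sequence of elements of X which exceed 2L and are more than 2L apart. ∎

The degree conditions are closed upwards. So Lemma 3.1 and Theorems 3.2, 3.3, 4.5, 5.2 and 5.4 combine to the main result.

**Theorem 5.5** *Let ⋆ be Succ or <, and let D be any set. The following are equivalent.*

- *There is a ⋆-omniscient A with Th_⋆(A) ≤_T D.*
- *There is a ⋆-closed, ⋆-omniscient A ≡_T D.*
- *For Succ: D has PA degree or computes a strongly hyperimmune set. For <: D has hyperimmune or DNR degree.*

*If these conditions fail and Th_⋆(A) ≤_T D, then EX[B] ⊆ CEX[⋆; A] implies EX[B] ⊆ EX[D] for every B.*

The difference from Fact 2.2 is already visible among the low degrees.

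**Corollary 5.6** *A low degree contains a Succ-closed, Succ-omniscient set iff it is PA. It contains a <-closed, <-omniscient set iff it is nonrecursive. For each of ⋆ = < and ⋆ = + there is a ⋆-closed set A with*

$$\mathrm{EX}[A]=\mathrm{EX},\qquad \mathrm{REC}\notin\mathrm{QEX}[\star;A],\qquad \mathrm{REC}\in\mathrm{CEX}[\star;A].$$

**Proof:** No infinite low set G is strongly hyperimmune. This is known [11], and the argument is short. By the recursion theorem, the definition of a recursive function p may use a limit approximation to the statements "p takes the value l on G". Let p(x) be the least l ≤ x for which the approximation at stage x says no, or x if there is none. If l were the least value omitted on G, then p(x) = l for almost all x, a contradiction.

Every nonrecursive degree below K is hyperimmune [15]. So the first two statements follow from Theorem 5.5. For the last one, apply Theorem 4.5 to the degree of a 1-generic set below K. This degree is low, and it is trivial for EX by Slaman and Solovay [19]. ∎

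## 6 Conclusion

Stephan's theorem that a teacher cannot make up for a weak oracle depends on keeping the two kinds of queries apart. For combined queries, it extends to all Succ-closed oracles in the degrees which are not PA and compute no strongly hyperimmune set. It extends to all <-closed oracles in the degrees which are neither hyperimmune nor DNR. Both bounds are exact, since every other degree contains a closed oracle with which all recursive functions can be learned.

For L[+] the result is one-sided. Every hyperimmune degree contains a closed omniscient oracle, but no lower bound is proved here. It remains to determine which hyperimmune-free degrees contain one.
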